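# The Price of Local Privacy in Adversarial Online Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online allocation of $m$ resources to $T$ adversarially chosen users under $\epsilon$-local differential privacy (LDP). Each user acts on its raw data and publishes one private message. We assume that rewards and consumptions lie in $[0,1]$, budgets are proportional to $T$, $\epsilon\le1$, and each round's context ranges freely over a known set. We give a black-box reduction that attains the competitive ratio of any non-private algorithm under LDP, with high probability and up to an additive loss. If the known sets are closed under unions of action sets, as in AdWords, the loss is $\widetilde O(\sqrt{mT}/\epsilon)$. This is optimal in the worst case, up to logarithms, when $m\le T\epsilon^2$. Without this closure there is a curse of dimensionality: for fixed $m\ge12$ and large $T\epsilon^2$, the worst-case loss lies between $\Omega(T(T\epsilon^2)^{-2/(m-8)})$ and $\widetilde O(T(T\epsilon^2)^{-2/(m+4)})$. Finally, for each fixed $\eta>0$ we give problems on which joint differential privacy permits ratio $1-\eta$ from $T=\widetilde O(m/\epsilon)$ onward, while LDP is limited to $2/3+\eta$ up to $T=2^{\Omega(m)}$. The reduction is not computationally efficient, and the lower bounds use context sets that vary with the round.

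## 1 Introduction

In online allocation, $T$ users arrive one at a time and compete for $m$ resources with budgets $B\in\mathbb R_+^m$. The context $y_t$ of user $t$ is the set of options open to it. An option is a pair of a reward $f\in[0,1]$ and a consumption vector $b\in[0,1]^m$. One option must be chosen before the next user arrives, and the total reward is compared with

$$\mathrm{OPT}(\mathbf y)=\max\sum_{t=1}^Tf_t\quad\text{s.t.}\quad\sum_{t=1}^Tb_t\le B,\qquad(f_t,b_t)\in y_t\ \ \forall t\in[T].\tag{1}$$

Users who share a budget must coordinate, and the signals they exchange can expose their contexts. Yang, Zhou, Mushsharat and Ren [1] formulated a local model for this risk. There is no trusted allocator. Each user chooses its own option and publishes only a locally private message.

Their algorithm has sublinear regret on i.i.d. inputs. On adversarial inputs it has asymptotic ratio $1/\alpha$, where $\alpha=T/\min_jB_j$. This ratio is optimal when nothing is known about the contexts [2, 3]. Up to rounding, however, it is also earned in expectation by a lottery that serves a random $1/\alpha$ fraction of the users and exchanges no information. Most of competitive analysis concerns structured problems, where coordination achieves much more. In matching to $m$ servers of capacity $T/m$, for example, $1/\alpha$ equals $1/m$, while $1-1/e$ is attainable without privacy [4]. We therefore ask:

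*Given an arbitrary online allocation problem, can locally private users attain its best non-private competitive ratio, and at what additive price?*

There are three obstacles. **(1) The best algorithm is a black box.** It may use the whole history and react sharply to one user, so it has no dual variable that we could perturb. **(2) The benchmark depends on unchosen options.** A single noisy message cannot describe all the options that OPT might use. **(3) Hiding a parameter does not suffice for a lower bound.** The non-private algorithm must achieve its ratio on every sequence, including those on which an apparent pattern is misleading.

Our contributions follow. They assume known context sets (Assumption 1) and $\epsilon\le1$, and we state them here for constant $\alpha$.

- **Performance limits.** For $m\le T\epsilon^2$, a loss of $\Omega(\sqrt{mT}/\epsilon)$ can be necessary even when the context sets are closed under unions (Theorem 1). Without closure, $\Omega_m(T(T\epsilon^2)^{-2/(m-8)})$ can be necessary for fixed $m\ge12$ and large $T\epsilon^2$ (Theorem 2). We also separate LDP exponentially from joint differential privacy (Theorem 3). These bounds use round-dependent context sets, allow $\delta\le T^{-2}$, and allow budget violations with probability $1/T$.
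- **A meta algorithm.** Guided Local Allocation (GLA) runs any non-private algorithm on public synthetic contexts. Posted prices make the real users keep pace with that simulation (Theorems 4 and 5).
- **Two instantiations.** The first preserves any ratio on union-closed problems with loss $\widetilde O(\sqrt{mT}/\epsilon)$ (Theorem 6). The second applies without closure and loses $\widetilde O_m(T(T\epsilon^2)^{-2/(m+4)})$ (Theorem 8). Both satisfy pure LDP, and both take time exponential in $m$.

Thus, for fixed $m$, $\alpha$ and $\epsilon$, local privacy does not change the asymptotic competitive ratio. Its worst-case additive price is $T^{1/2+o(1)}$ for union-closed problems. For general problems the exponent is $1-2/m+O(1/m^2)$.

## 2 Application Examples

**On-Device Advertising.** A device holds one bid per advertiser, displays at most one ad, and charges the bid to that advertiser's budget. Its options have the form $(s,s\mathbf e_j)$, where $\mathbf e_j$ is the $j$-th coordinate vector. Pooling two such lists gives another, so this problem is closed under unions.

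**Shared Data Centers.** A tenant chooses a configuration that draws on several shared energy budgets. If the model only says which individual configurations can occur, the problem is again closed under unions. If it also says that certain configurations are never available to the same tenant, closure fails. A non-private algorithm can exploit such knowledge, and Theorems 2 and 3 show that doing so locally can be very costly.

## 3 Related Work

**Online Allocation.** Dual mirror descent attains $1/\alpha$ together with low stochastic regret [2]. Better ratios come from algorithms designed for particular problems, such as AdWords [4, 5]. See [6] for a survey.

**Private Resource Allocation.** Jointly private algorithms are known for offline matching, convex programming and packing [7, 8, 9], and for packing in random order [9]. The closest work is [1], whose local model we adopt. It also bounds the jointly private ratio by $1-(1-\delta)/(e^\epsilon+1)$ using two rounds. This is consistent with our results, which allow an additive loss. We know of no earlier transfer of an arbitrary adversarial ratio to the local model.

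**Local Privacy.** We use the vector mechanism of [11] and dyadic range queries as in [14]. Our information bounds follow the methods of [11, 16], and the removal of $\delta$ is in the spirit of [15]. Exponential gaps between central and local privacy are known for learning and selection [10, 12]. Our hidden labels are modeled on Feldman's lines [13], which are determined by two points but hard to find with statistical queries. We realize them with random Cayley graphs [25].

**Tracking a Simulated Play.** Steering a real trajectory toward a simulated one is the control with a guide of Krasovskii and Subbotin [19]. It also underlies the response-based version [18] of Blackwell approachability [17]. We apply this principle to the Lagrangian dual of (1). The main new algorithmic ingredients are two ways to report that dual under LDP.

## 4 Performance Metrics, Privacy Definitions and Performance Limits

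A *problem* consists of $m$, $T$, $B$ and nonempty context sets $\mathcal Y_1,\dots,\mathcal Y_T$. A context $(\mathcal X_t,f_t,b_t)$ of [1] corresponds, after rescaling, to the set $\{(f_t(x),b_t(x)):x\in\mathcal X_t\}$.

**Assumption 1.** The problem is public. Each context is a compact subset of $[0,1]\times[0,1]^m$ that contains the null option $0$. The input $\mathbf y$ is an arbitrary element of $\mathcal Y_1\times\dots\times\mathcal Y_T$, fixed in advance. The smallest budget $B_{\min}$ lies in $[1,T]$, and $0<\epsilon\le1$.

**Definition 1 (Union-closed).** A problem is *union-closed* if each $\mathcal Y_t$ contains the closure of the union of every nonempty subfamily of $\mathcal Y_t$.

This holds whenever $\mathcal Y_t$ consists of all contexts inside a closed set of permitted options.

### 4.1 Performance Metrics

We write $F$ for the total reward of an algorithm. A run is *feasible* if its total consumption is at most $B$.

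**Definition 2 (Attainable ratio).** A ratio $c\in[0,1]$ is *attainable with offset* $\beta\ge0$ if some randomized online algorithm has, on every input, expected consumption at most $B$ and $\mathbb EF\ge c\,\mathrm{OPT}(\mathbf y)-\beta$. We call this the *reference algorithm*. It need not be private.

### 4.2 Privacy Definitions and Performance Limits

**Definition 3 (LDP).** In a *local algorithm*, user $t$ sees $y_t$ and the transcript, which consists of any public randomness and the earlier messages. Using fresh private coins, it chooses an option and a message. Only the message is published. The algorithm is $(\epsilon,\delta)$-LDP if, for every $t$, every transcript, all $y,y'\in\mathcal Y_t$ and every event $O$,

$$\Pr(\text{message}\in O\mid y)\le e^\epsilon\Pr(\text{message}\in O\mid y')+\delta.$$

When $\delta=0$ we write $\epsilon$-LDP.

**Definition 4 (JDP [24]).** A centralized algorithm is $\epsilon$-*jointly differentially private* ($\epsilon$-JDP) if changing one user's context changes the probability of any event about the other users' options by a factor of at most $e^\epsilon$.

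Call a local algorithm *admissible* if it is $(\epsilon,T^{-2})$-LDP and, on every input, is feasible with probability at least $1-1/T$. The following limits are proved in Appendix A.

**Theorem 1.** Let $m$ and $T$ be even, with $m\le T\epsilon^2$ and $T$ larger than an absolute constant. There is a union-closed problem with $\alpha=2$ on which a deterministic feasible online algorithm always earns OPT, while every admissible algorithm has, on some input,

$$\mathrm{OPT}-\mathbb EF=\Omega\big(\sqrt{mT}/\epsilon\big).$$

This loss comes from uncertainty about the remaining budgets. Without union closure, uncertainty about the benchmark costs much more.

**Theorem 2.** Fix $m\ge12$. Let $T$ be a multiple of $16m$, and let $T\epsilon^2$ exceed a constant depending on $m$. There are a problem with $\alpha=2$ and a ratio $c$ such that a deterministic feasible online algorithm always earns at least $c\,\mathrm{OPT}$, while every admissible algorithm has, on some input,

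$$c\,\mathrm{OPT}-\mathbb EF=\Omega_m\big(T\,(T\epsilon^2)^{-2/(m-8)}\big).$$

When $m$ grows, the loss reaches a constant fraction of OPT, and a trusted allocator can avoid it.

**Theorem 3.** For every $\eta\in(0,1)$ there is an integer $C$ with the following property. If $T$ is a multiple of $C$ and

$$C\,\frac m\epsilon\log\frac{2m}\epsilon\le T\le2^{m/C},$$

then there is a problem with $\alpha=2$ on which:

1. an $\epsilon$-JDP online algorithm, on every input, is feasible and earns at least $(1-\eta)\mathrm{OPT}$ with probability at least $1-1/T$;
2. every admissible algorithm has $\mathbb EF\le(2/3+\eta)\mathrm{OPT}$ on some input.

## 5 Meta Algorithm

### 5.1 Meta Algorithm Design

For prices $\mu\ge0$, define

$$y^*(\mu)=\max_{(f,b)\in y}\,(f-\mu^\top b),\qquad D(\mu\mid\mathbf y)=\mu^\top B+\sum_{t=1}^Ty_t^*(\mu).$$

The function $y^*$ is convex, takes values in $[0,1]$, and is $1$-Lipschitz in $\ell_1$. It can only increase when $y$ grows. Let

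$$\Lambda=\{\mu\ge0:\|\mu\|_1\le\alpha\},\qquad\mathcal D=\Lambda\cap(mT)^{-1}\mathbb Z^m.$$

The minimum of $D$ over the grid $\mathcal D$ is within $m+2$ of OPT (Lemma 13).

Let $\mathcal R_t(y_1,\dots,y_t)\in\operatorname{conv}(y_t)$ be the expected option of the reference algorithm in round $t$. These maps are deterministic. Their guarantees therefore hold on every sequence, even one generated adaptively.

GLA feeds $\mathcal R$ a synthetic sequence $\hat{\mathbf y}$. It aims for the real users to earn as much as the simulation, consume no more than it, and have a dual function no larger than its own. A probability vector $w_t=(w_{t,0},\dots,w_{t,m+1})$ weights the reward, the $m$ resources and the dual function. A distribution $\nu_t$ on $\mathcal D$ weights the individual dual values. Set

$$\mu_t=\frac{(w_{t,1},\dots,w_{t,m})}{w_{t,0}},\qquad H_t(y)=w_{t,m+1}\langle\nu_t,y^*\rangle-w_{t,0}\,y^*(\mu_t).$$

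A context with large $H_t$ is valuable to the benchmark but has little value at the posted prices.

> **Algorithm 1 (GLA).** Start with uniform $w_1$ and $\nu_1$. For $t=1,\dots,T$:
>
> 1. *Public simulation.* Choose $\hat y_t\in\mathcal Y_t$ with $H_t(\hat y_t)\ge\sup_{\mathcal Y_t}H_t-1/T$. Set $(\hat f_t,\hat b_t)=\mathcal R_t(\hat y_1,\dots,\hat y_t)$.
> 2. *Local action.* User $t$ pre-selects an option $(f_t,b_t)\in y_t$ that maximizes $f-\mu_t^\top b$. It executes this option with probability $1-\theta$, and the null option otherwise.
> 3. *Private report.* The user publishes $(\tilde f_t,\tilde b_t)=\mathsf{Cube}(f_t,b_t)$ and, with independent coins, $\tilde\psi_t=\mathcal M_t(y_t)\in\mathbb R^{\mathcal D}$.
> 4. *Public update.* Set $d_t=\tilde\psi_t-\hat y_t^*$ on $\mathcal D$ and $g_t=(\hat f_t-\tilde f_t,\ \tilde b_t-\hat b_t,\ \langle\nu_t,d_t\rangle)$. Update $w$ with gains $g_t$ and $\nu$ with gains $d_t$ by exponential weights (Lemma 15).

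Here $\mathsf{Cube}$ is the unbiased $\epsilon/2$-LDP vector mechanism of Lemma 16. The mechanism $\mathcal M_t$ may depend on the transcript and is chosen in Section 6. All ties are broken by fixed rules.

### 5.2 Conditions for Privacy Preservation

**Theorem 4.** If each $\mathcal M_t$ is $\epsilon/2$-LDP for every transcript, then GLA is $\epsilon$-LDP.

Given the transcript, the message is a composition of two $\epsilon/2$-LDP mechanisms, which proves the theorem. The reference algorithm only ever sees functions of the transcript.

### 5.3 Conditions for Performance Guarantee

**Theorem 5.** Let $c$ be attainable with offset $\beta$, and let $\zeta\in(0,1)$. Suppose that for every round, transcript and $y\in\mathcal Y_t$, the report $\mathcal M_t(y)$ and its mean $\psi_y$ satisfy:

1. $\|\mathcal M_t(y)\|_\infty\le\sigma$;
2. $\psi_y\ge y^*$ on $\mathcal D$;
3. $w_{t,m+1}\langle\nu_t,\psi_y\rangle-w_{t,0}\,y^*(\mu_t)\le\sup_{\mathcal Y_t}H_t+\gamma$, where $\gamma\ge0$.

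For a sufficiently large absolute constant $C_0$, put

$$\Gamma=\gamma T+C_0\Big(\sigma+\frac1\epsilon\Big)\sqrt{mT\log\frac{2mT}\zeta},\qquad\theta=\min\Big\{1,\frac{2\Gamma}{B_{\min}}\Big\}.$$

Then on every input, with probability at least $1-\zeta$, GLA is feasible and

$$F\ \ge\ (1-\theta)\,c\,\mathrm{OPT}-\beta-4\Gamma\ \ge\ c\,\mathrm{OPT}-\beta-6\alpha\Gamma.\tag{2}$$

The proof is in Appendix B. Notice that the report need not estimate $y^*$ accurately. It may overstate $y^*$ greatly, provided the user looks no worse than some context the adversary could have sent.

## 6 Instantiated Algorithms and Performance Analysis

### 6.1 GLA-Envelope: Algorithm for Union-Closed Problems

Consider all contexts whose utility at the posted prices is at most that of the real user. Their union, the *envelope*, is itself a legal context. It contains every option the user might have, and it has the same utility at those prices. Reporting its dual function therefore meets Conditions 2 and 3. Moreover, the envelopes form a chain indexed by one number, so this report needs very little noise.

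**Theorem 6.** Let the problem be union-closed, let $c$ be attainable with offset $\beta$, and let $\zeta\in(0,1)$. There is an $\epsilon$-LDP algorithm that, on every input and with probability at least $1-\zeta$, is feasible and satisfies (2) with

$$\Gamma=O\Big(\frac{\sqrt{mT}}\epsilon\log^{3/2}\frac{2mT}\zeta\Big).$$

The proof is in Appendix C. For constant $\alpha$, the loss matches Theorem 1 up to logarithms. The first bound in (2) remains useful for sublinear budgets, as long as $B_{\min}\gg\Gamma$.

**Corollary 7.** For AdWords with bids in $[0,1]$, there is an $\epsilon$-LDP algorithm that, with probability at least $1-\zeta$, is feasible and earns at least $(1-2\Gamma/B_{\min})(1-1/e)\mathrm{OPT}-5\Gamma$, with $\Gamma$ as in Theorem 6.

To obtain a reference algorithm, split each user into sufficiently many small copies and run [4, 5] on the largest bid for each advertiser. This attains $1-1/e$ with offset $1$.

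### 6.2 GLA-Interpolate: Algorithm for General Problems

Without union closure, the envelope may not be a legal context. The user instead reports $y^*$ at a set of nodes, and convexity bounds its values elsewhere. A uniform net of accuracy $\gamma$ needs about $\gamma^{-m}$ nodes. A minimax argument shows that about $\gamma^{-m/2}$ random nodes suffice, even though they are drawn without looking at $y$.

**Theorem 8.** Let $c$ be attainable with offset $\beta$, and let $\zeta\in(0,1)$. In each case below there is an $\epsilon$-LDP algorithm that, on every input and with probability at least $1-\zeta$, is feasible and satisfies the stated bound.

1. If $T\epsilon^2\ge1$, then
$$F\ge c\,\mathrm{OPT}-\beta-O_{m,\alpha}\Big(T\,(T\epsilon^2)^{-2/(m+4)}\sqrt{\log(2T/\zeta)}\Big).$$
2. If $\eta\in(0,1)$ and $T\epsilon^2\ge2^{Cm}\log(2T/\zeta)$ for a suitable $C=C(\alpha,\eta)$, then $F\ge c\,\mathrm{OPT}-\beta-\eta T$.

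The proof is in Appendix D. Fix $m$, $\alpha$ and $\epsilon$. By Part 1, every ratio attainable with offset $o(T)$ is attained under LDP as an asymptotic competitive ratio in probability, in the sense of [1]. Now fix $\alpha=2$, $\epsilon$ and a small loss per round. By Part 2 and Theorem 3, the horizon needed in the worst case is $2^{\Theta(m)}$.

## 7 Conclusion

Under Assumption 1, with $m$, $\alpha$ and $\epsilon$ fixed, locally private users can attain every non-private competitive ratio asymptotically. Union-closed problems pay only the order of loss needed to track the budgets. General problems can require exponentially many users, even when a trusted allocator needs nearly linearly many.

**Limitations and future work.** GLA stores exponentially many weights and must optimize over the context sets. We prove no simultaneous regret bound for i.i.d. inputs, which [1] provides alongside its ratio $1/\alpha$. Our lower bounds use round-dependent context sets. We have not determined the exact exponent for each fixed $m$, nor whether the gap in Theorem 3 can be made unbounded.

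## A Proofs of the Performance Limits

Every $\mathcal Y_t$ in this appendix is finite, and unmarked norms are Euclidean.

**Lemma 9.** Every admissible algorithm can be replaced by a $2\epsilon$-LDP algorithm that is feasible with probability at least $1-2/T$ and whose expected reward differs by at most $1$ on every input.

*Proof.* Let $\delta=T^{-2}$. Fix a round, a transcript and one context, whose message density we call $q_0$. Clip every other context's message density to the band $[e^{-\epsilon}q_0,e^\epsilon q_0]$. By privacy, this removes mass at most $\delta$ and adds mass at most $\delta$. Restore total mass $1$ by only adding or only removing mass within the band. The new law is within total variation $\delta$ of the old one, and any two new densities have ratio at most $e^{2\epsilon}$.

Keep each user's option, and couple its old and new messages maximally. The two runs then agree with probability at least $1-T\delta=1-1/T$. Rewards lie in $[0,T]$, so the claim follows. ∎

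We analyze this replacement from now on. Fix a round and a transcript. Let $q(z\mid y)$ be the message density, and let $\bar q$ and $q'$ be any two mixtures of these densities over $y$. Using $e^{2\epsilon}-1\le7\epsilon$, $q'\ge\bar q/8$ and $\mathrm{KL}\le\chi^2$, we get

$$|q(z\mid y)-\bar q(z)|\le7\epsilon\,\bar q(z),\qquad\mathrm{KL}(\bar q\,\|\,q')\le8\int\frac{(q'-\bar q)^2}{\bar q}.\tag{3}$$

### A.1 Proof of Theorem 1

**The problem.** Let $m=2d$, $T=2n$ and $B_j=n$. For $s\in\{\pm1\}^d$, let $o(s)$ be the option with reward $1$ and consumption $\frac12(\mathbf 1+s,\mathbf 1-s)$. In the first $n$ rounds, a context is any set of these options together with $0$. In the last $n$ rounds, the context always contains all of them. This problem is union-closed.

Serve each user $t\le n$ that has a non-null option, say with $o(s)$, and give user $n+t$ the option $o(-s)$. If user $t$ has no such option, give user $n+t$ any non-null option. This algorithm is feasible and optimal.

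For the lower bound, give each user $t\le n$ the context $\{0,o(s_t)\}$, so that $\mathrm{OPT}=T$. Let $U$ be the number of unserved users. Let $S=\sum_{t\le n}s_t$, and let $A$ be the sum of the sign vectors executed after round $n$. Given the transcript of the first $n$ rounds, $A$ is independent of the input and of any parameter used to generate it.

Let $V$ be the sum of all executed sign vectors. Resources $j$ and $d+j$ have loads $(2n-U\pm V_j)/2$, so feasibility gives $|V_j|\le U$. Hence, on a feasible run,

$$|S_j+A_j|\le2U\quad\text{for all }j\in[d].\tag{4}$$

Let $\mathcal L$ be the largest value of $\mathbb EU$ over these inputs.

**First bound.** Draw the $s_t$ uniformly and independently. Their joint density with the transcript factorizes over $t$, so they remain independent given the transcript. Each sign $s_{t,1}$ then takes either value with probability at least $1/16$. By the Berry–Esseen theorem, $|S_1+A_1|=\Omega(\sqrt n)$ with probability at least $1/2$. By (4), $\mathcal L=\Omega(\sqrt n)$.

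**Second bound.** Put $\tau=\frac1{100}\sqrt{d/(n\epsilon^2)}\le\frac1{100}$. Draw $v\in\{\pm1\}^d$ uniformly, and draw all coordinates $s_{t,j}$ independently with means $\tau v_j$. Let $P_v$ be the law of the transcript of the first $n$ rounds, and let $v^j$ be $v$ with coordinate $j$ flipped.

Write the likelihood ratio of $s_t$ under $v^j$ against $v$ as $1+\chi_j$. Under $v$, the $\chi_j$ have mean zero, are orthogonal, and satisfy $\mathbb E\chi_j^2=4\tau^2/(1-\tau^2)\le6\tau^2$. Let $q_v$ be the density of the next message given a transcript. Bessel's inequality and (3) give

$$\sum_j\big(q_{v^j}(z)-q_v(z)\big)^2\le6\tau^2\operatorname{Var}_v\,q(z\mid s_t)\le294\,\tau^2\epsilon^2q_v(z)^2.$$

By (3) and the chain rule, $\sum_j\mathrm{KL}(P_v\|P_{v^j})\le2352\,n\tau^2\epsilon^2$. Pinsker's inequality then bounds the average of $\mathrm{TV}(P_v,P_{v^j})$ over $j$ by $0.35$.

It follows that for some $j$ the estimate $-\operatorname{sign}(A_j)$, with $\operatorname{sign}(0)=1$, differs from $v_j$ with probability at least $0.32$. So with probability at least $1/4$, the run is feasible and $v_jA_j\ge0$. On that event, (4) gives $2U\ge v_jS_j\ge n\tau-|S_j-n\tau v_j|$. Therefore

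$$2\mathcal L\ge n\tau/4-\sqrt n.$$

Combining the two bounds gives $\mathcal L=\Omega(n\tau)=\Omega(\sqrt{mT}/\epsilon)$. For large $T$ this absorbs the loss of $1$ in Lemma 9. ∎

### A.2 A Three-Stage Construction

Theorems 2 and 3 share a construction. Its first ingredient is a family of labels that are hard to detect locally, although few labels can fit the data at once.

**Lemma 10.** Fix integers $r\ge2$ and $k\ge1$. Let $N$ be large enough, and put $M=\lfloor N^{1-3/(2r)}\rfloor$ and $\lambda=4\sqrt{\ln N/M}$. There are multisets $S_1,\dots,S_k$ of size $M$ in $\mathbb Z_N$ with the following properties.

(a) For every $i$ and every function $g$ from $\mathbb Z_N$ to a Euclidean space, with mean $\bar g$,

$$\mathbb E_v\|\mathbb E_{s\in S_i}g(v+s)-\bar g\|^2\le\lambda^2\,\mathbb E_x\|g(x)-\bar g\|^2.$$

(b) For any distinct $v_1,\dots,v_r$, the intersection $\bigcap_l(v_l+S_i)$ is nonempty for at most $2r$ indices $i$.

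*Proof.* Draw all elements independently and uniformly. Apply Hoeffding's inequality to the real and imaginary parts of each nontrivial character. Except with probability $4kN^{-3}$, each such character has average of modulus at most $\lambda$ on every $S_i$. Parseval's identity then gives (a).

Any $r$ specified distinct elements all lie in $S_i$ with probability at most $(M/N)^r\le N^{-3/2}$. So a given intersection is nonempty with probability at most $N^{-1/2}$, independently over $i$. Hence (b) fails with probability at most $N^rk^{2r+1}N^{-(2r+1)/2}=o(1)$. ∎

**The problem.** Let $T=4n$ and $B_j=2n$, with $k$ dividing $n$. Each *label* $v\in\mathbb Z_N$ has a unit vector $u_v\in\mathbb R^m$ and a probability vector $p_v\in\mathbb R^m$. We also fix a compact, possibly empty, subset $K_0$ of the unit ball.

- *Stage 1* has $n$ users in $k$ consecutive groups of equal size. A user in group $i$ holds an arbitrary point $x\in\mathbb Z_N$, and it *matches* $v$ if $x\in v+S_i$. Its non-null options are $(1,b^{(1)}(a))$, where $a\in K_0$ or $a=u_v$ for a label $v$ that it matches.
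- *Stage 2* has $n$ users. Each holds an arbitrary label $v'$ and has the single non-null option $(1,b^{(2)}(v'))$.
- *Stage 3* has $2n$ users, all with the context $\{(\min_vp_v^\top b,\ b):b\in[0,1]^m\}$.

In both applications the consumption vectors lie in $[0,1]^m$. For some $\omega$ and some $\kappa\in(0,1]$, they satisfy

$$p_v^\top b^{(1)}(a)=\omega-\kappa\langle u_v,a\rangle,\qquad p_v^\top b^{(2)}(v')=1-\omega+\kappa\langle u_v,u_{v'}\rangle.\tag{5}$$

Given an allocation, let $a_t$ be the vector chosen by user $t$ of Stage 1. If that user is unserved, let $a_t=u_v$ for the first label it matches. Put $A=\sum_{t\le n}a_t$, and let $W$ be the sum of $u_{v'}$ over all users of Stage 2.

**Lemma 11.** Every feasible allocation earns at most $3n+\kappa\min_v\langle u_v,A-W\rangle$. This value is attained by serving all users in Stages 1 and 2 and splitting the remaining budget equally in Stage 3.

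*Proof.* Fix $v$, and let $Z$ be the consumption in the first two stages. Stage 3 earns at most $p_v^\top(B-Z)$. The total reward is thus at most $2n$ plus the sum of $1-p_v^\top b$ over the served users of Stages 1 and 2. Such terms are nonnegative for every non-null option, so we may add the terms of the unserved users. By (5), the result is $3n+\kappa\langle u_v,A-W\rangle$.

If all these users are served, then $(B-Z)/(2n)\in[0,1]^m$. Equal splitting earns $\min_vp_v^\top(B-Z)$ in Stage 3, which gives equality. ∎

**Lemma 12.** Let $\bar u=\mathbb E_vu_v$. For every admissible algorithm there is an input with $\mathrm{OPT}\ge3n$ and

$$\mathbb EF\le3n-\kappa n\big(1-\|\bar u\|-\lambda-28\lambda\epsilon\sqrt n\big)+3.$$

*Proof.* Draw $v$ uniformly. Give each user in group $i$ the point $v+s$, with $s$ drawn independently and uniformly from $S_i$. Give every user in Stage 2 the label $v$. Choosing $a_t=u_v$ throughout makes $A=W$, so $\mathrm{OPT}\ge3n$.

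Let $P_v$ be the law of the Stage 1 transcript. Let $P_\circ$ be its law when the points are independent and uniform. Fix a transcript prefix, and let $q_v$ and $q_\circ$ be the corresponding densities of the next message. Apply Lemma 10(a) to $x\mapsto q(z\mid x)$. With (3), this gives

$$\mathbb E_v\big(q_v(z)-q_\circ(z)\big)^2\le49\lambda^2\epsilon^2q_\circ(z)^2.$$

In the chain rule for $\mathrm{KL}(P_\circ\|P_v)$, prefixes are drawn from $P_\circ$, which does not depend on $v$. Hence $\mathbb E_v\mathrm{KL}(P_\circ\|P_v)\le392\,n\lambda^2\epsilon^2$, and Pinsker's inequality gives $\mathbb E_v\mathrm{TV}(P_\circ,P_v)\le14\lambda\epsilon\sqrt n$.

Now fix $t\le n$, in group $i$, and a transcript prefix before round $t$. Let $g(x)$ be the expectation of $a_t$ when the user holds $x$. Since $\|g(x)\|\le1$, Lemma 10(a) gives

$$\mathbb E_v\langle u_v,\mathbb E_{s\in S_i}g(v+s)\rangle\le\|\bar u\|+\lambda.$$

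Average this over prefixes drawn from $P_\circ$. The inner product lies in $[-1,1]$, so drawing the prefix from $P_v$ instead changes the average by at most $28\lambda\epsilon\sqrt n$. Thus $\mathbb E\langle u_v,a_t\rangle\le\|\bar u\|+\lambda+28\lambda\epsilon\sqrt n$.

Finally apply Lemma 11 at the label $v$, where $\langle u_v,W\rangle=n$. The bound in that lemma is always nonnegative, so infeasible runs add at most $2$ to the expectation. Lemma 9 adds at most $1$. Some input in the support satisfies the averaged inequality. ∎

### A.3 Proof of Theorem 2

**Parameters.** Put $\gamma=(T\epsilon^2)^{-2/(m-8)}$, which we may assume is small in terms of $m$. Let $\xi_j$ be the normalized projection of $\mathbf e_j$ onto $\mathbf 1^\perp$. Then $\langle\xi_i,\xi_j\rangle=-1/(m-1)$ for $i\ne j$.

The unit sphere of $\mathbf 1^\perp$ has dimension $m-2$. Within distance $1/(4m^2)$ of $\xi_1$, it therefore contains $\Theta_m(\gamma^{-(m-2)/2})$ points at mutual distance at least $\sqrt{2\gamma}$. Cyclic shifts of the coordinates turn this cluster into $m$ clusters, one around each $\xi_j$. Let the $u_v$ be all these points. Then

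$$N=\Theta_m(\gamma^{-(m-2)/2}),\qquad\bar u=0,\qquad\langle u_v,u_{v'}\rangle\le1-\gamma\quad(v\ne v').$$

Use Lemma 10 with $r=m$ and $k=4m$. Set

$$p_v=\frac{\mathbf 1+u_v}m,\quad b^{(1)}(a)=\frac{\mathbf 1-a}2,\quad b^{(2)}(v)=\frac{\mathbf 1+u_v}2,\quad K_0=\{a\in\mathbf 1^\perp:\|a\|\le\tfrac12\}.$$

Then (5) holds with $\omega=1/2$ and $\kappa=1/(2m)$. Define $c\in[1/2,1)$ by

$$3(1-c)=\kappa\Big(1-\frac\gamma{8m}\Big).\tag{6}$$

**The non-private algorithm.** Let $I_j(t)$ be the largest number of the first $t$ users that match a single label of cluster $j$. In Stage 1 choose

$$a_t=c\gamma\,\frac{m-1}m\sum_{j=1}^m\big(I_j(t)-I_j(t-1)\big)\xi_j.$$

This vector has norm at most $\gamma m\le1/2$, so it lies in $K_0$. Complete the allocation as in Lemma 11.

Write $\iota_j=I_j(n)/n$, and let $\bar\iota$ be the average of the $\iota_j$. Pick a maximizing label in each cluster. By Lemma 10(b), in at least half of the groups no user matches all $m$ of these labels. Hence $\bar\iota\le1-1/(2m)$.

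The sum defining $A$ telescopes, giving $\langle\xi_j,A\rangle=nc\gamma(\iota_j-\bar\iota)$ and $\|A\|\le nc\gamma m$. Every $v$ in cluster $j$ therefore satisfies

$$\frac{\langle u_v,A\rangle}n\ge c\gamma\Big(\iota_j-\bar\iota-\frac1{4m}\Big)\ge c\gamma\Big(\iota_j-1+\frac1{4m}\Big).$$

Let $v$, in cluster $j$, attain the minimum in Lemma 11 for this allocation. Put $\rho=\langle u_v,W\rangle/n\le1$. A user that does not match $v$ has only vectors $a$ with $\langle u_v,a\rangle\le1-\gamma$. Applying Lemma 11 to an optimal allocation thus gives $\mathrm{OPT}/n\le3+\kappa(1-\gamma+\gamma\iota_j-\rho)$. Subtracting,

$$\frac{F-c\,\mathrm{OPT}}n\ge3(1-c)+\kappa\Big(\frac{c\gamma}{4m}-c-(1-c)\rho\Big)\ge3(1-c)-\kappa\Big(1-\frac\gamma{8m}\Big)=0.$$

**Local algorithms.** On the input of Lemma 12, equation (6) gives

$$c\,\mathrm{OPT}-\mathbb EF\ge\kappa n\Big(\frac\gamma{8m}-\lambda-28\lambda\epsilon\sqrt n\Big)-3.$$

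Since $\frac{m-2}2(1-\frac3{2m})\ge\frac m2-\frac74$, we have $M=\Omega_m(\gamma^{-m/2+7/4})$. Also $T\epsilon^2=\gamma^{-m/2+4}\ge1$. Hence

$$\lambda^2\le\lambda^2T\epsilon^2=O_m\big(\gamma^{9/4}\log(1/\gamma)\big)=o(\gamma^2).$$

Finally, $m\ge12$ implies $\gamma T\ge\sqrt{T\epsilon^2}$, which absorbs the constant $3$. The loss is $\Omega_m(\gamma T)$. ∎

### A.4 Proof of Theorem 3

**Parameters.** Let $L=\lceil10/\eta^2\rceil$, and take $C$ to be a large multiple of $4L^3$. The hypotheses then force $m$ to be large in terms of $\eta$. Put $d=\lfloor m/L\rfloor$ and $N=\lfloor e^{d/(6L)}\rfloor$.

Take $d$ disjoint blocks of $L$ resources. Form each set $J_v$ by choosing one random resource from every block. By a Chernoff bound, two such sets share more than $2d/L$ resources with probability at most $e^{-d/(3L)}$. A union bound lets us fix $N$ sets for which this never happens. Set

$$u_v=\frac{\mathbf 1_{J_v}}{\sqrt d},\quad p_v=\frac{\mathbf 1_{J_v}}d,\quad b^{(1)}(u_v)=\mathbf 1-\mathbf 1_{J_v},\quad b^{(2)}(v)=\mathbf 1_{J_v},\quad K_0=\emptyset.$$

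Then (5) holds with $\omega=\kappa=1$, and $0\le\langle u_v,u_{v'}\rangle\le2/L$ for $v\ne v'$. Use Lemma 10 with $r=2$ and $k=L^3$. On every input, at most $4n/L^3$ users match both of two distinct labels.

**Local algorithms.** We have $\|\bar u\|^2\le1/N+2/L\le\eta^2$ and $M=\lfloor N^{1/4}\rfloor$. For large $C$, the bound $T\le2^{m/C}$ implies $T\le N^{1/5}$, and hence $\lambda+28\lambda\sqrt n+3/n\le\eta$. Lemma 12 gives an input with $\mathrm{OPT}\ge3n$ and $\mathbb EF\le(2+2\eta)n$. This proves Part 2.

**The JDP algorithm.** Split Stage 1 into $L$ equal epochs, and maintain a public list of labels, initially empty. The *score* of a label is the number of users so far who match it. Put $\Delta=C_1L^2m\log(mT)/\epsilon$ for a large absolute constant $C_1$.

1. Each Stage 1 user takes $u_v$ for a listed label $v$ that it matches. If there is none, it uses the first label it matches.
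2. After each epoch, add $L$ new labels to the list, one at a time. Choose each among the unlisted labels by the exponential mechanism on the scores, with parameter $\epsilon/(2L^2)$.
3. Serve all of Stage 2. Then publish $\tilde Z$, the consumption $Z$ so far plus independent Laplace noise of scale $2m/\epsilon$ in each coordinate.
4. Give each Stage 3 user the vector $(B-\tilde Z-\Delta\mathbf 1)/(2n)$, clipped to $[0,1]^m$.

Scores have sensitivity $1$. Given the published lists, $Z$ has $\ell_1$-sensitivity at most $m$. The public outputs are therefore $\epsilon$-differentially private by composition. Each option depends only on these outputs and the user's own context, so the algorithm is $\epsilon$-JDP by Lemma 17.

Since $\ln N\le m$, the following holds with probability at least $1-1/T$: every selected score is within $\Delta$ of the best unlisted score, and $\|\tilde Z-Z\|_\infty\le\Delta$. On this event the run is feasible, and Stage 3 loses at most $2\Delta$ compared with exact splitting.

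**Its reward.** Fix a label $v$, and let $n_v$ be the number of users who match it. Consider the last epoch boundary, possibly time $0$, after whose update $v$ is still unlisted. Let $s$ be the score of $v$ at that time. If the boundary is not time $0$, then $L$ other labels had scores at least $s-\Delta$. Inclusion–exclusion gives

$$n\ge L(s-\Delta)-\binom L2\frac{4n}{L^3}.$$

In either case $s\le2n/L+\Delta$.

The next epoch, if there is one, has $n/L$ users. After it, $v$ is listed. A later user who matches $v$ chooses another label only if it also matches one of the at most $L^2$ other listed labels. There are at most $4n/L$ such users. All inner products are nonnegative, so

$$\langle u_v,A\rangle\ge n_v-7n/L-\Delta.$$

Every allocation, including an optimal one, has $\langle u_v,A\rangle\le n_v+2n/L$. Both bounds hold for all $v$, so Lemma 11 gives $F\ge\mathrm{OPT}-9n/L-3\Delta$. The lower bound on $T$ ensures $3\Delta\le\eta n$. Since $9/L\le\eta$ and $\mathrm{OPT}\ge2n$, Part 1 follows. ∎

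## B Proof of Theorem 5

**Lemma 13.** Every input satisfies $\mathrm{OPT}(\mathbf y)\le\min_{\mu\in\mathcal D}D(\mu\mid\mathbf y)\le\mathrm{OPT}(\mathbf y)+m+2$.

*Proof.* The first inequality is weak duality. For the second, let $V$ be the value of (1) with each $y_t$ replaced by its convex hull. By Lemma 18, some optimal solution of this relaxation lies in $y_t$ in all but $m+1$ rounds. Using the null option in those rounds shows $V\le\mathrm{OPT}+m+1$.

The null allocation is strictly feasible, so strong duality gives $\mu\ge0$ with $D(\mu\mid\mathbf y)=V$. Then $\mu^\top B\le V\le T$, so $\mu\in\Lambda$. Rounding $\mu$ down to the grid does not increase $\mu^\top B$, and it increases each $y_t^*$ by at most $1/T$. ∎

We now prove the theorem. The second inequality in (2) follows from $\theta\,\mathrm{OPT}\le2\alpha\Gamma$ and $\alpha\ge1$. If $\theta=1$, the remaining claims are trivial. Otherwise $\Gamma<T/2$, which forces $m\le T$, and hence $m+2\le\Gamma$.

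**One round.** Let $\mathbb E_t$ denote expectation given everything before round $t$. The user's choice satisfies $f_t-\mu_t^\top b_t=y_t^*(\mu_t)$. Since $(\hat f_t,\hat b_t)\in\operatorname{conv}(\hat y_t)$, we also have $\hat f_t-\mu_t^\top\hat b_t\le\hat y_t^*(\mu_t)$. As $\mathsf{Cube}$ is unbiased,

$$\begin{aligned}
\mathbb E_t\langle w_t,g_t\rangle&\le w_{t,0}\big(\hat y_t^*(\mu_t)-y_t^*(\mu_t)\big)+w_{t,m+1}\langle\nu_t,\psi_{y_t}-\hat y_t^*\rangle\\
&=w_{t,m+1}\langle\nu_t,\psi_{y_t}\rangle-w_{t,0}\,y_t^*(\mu_t)-H_t(\hat y_t)\ \le\ \gamma+1/T.
\end{aligned}\tag{7}$$

The last step uses Condition 3 and the choice of $\hat y_t$.

**Summing over rounds.** Write $R=(\sigma+1/\epsilon)\sqrt{mT\log(2mT/\zeta)}$. The outer learner $w$ has $m+2$ experts, with gains of size $O(\sigma+\sqrt m/\epsilon)$. The inner learner $\nu$ has $|\mathcal D|\le(mT^2+1)^m$ experts, with gains of size at most $\sigma+1$. By Lemma 15, each has regret $O(R)$ on every realization.

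The same size bounds, Azuma's inequality and a union bound give an event of probability at least $1-\zeta/2$. On it, each of the sums

$$\sum_t\langle w_t,g_t\rangle,\qquad\sum_t\tilde f_t,\qquad\sum_t\tilde b_{t,j}\ \ (j\in[m]),\qquad\sum_t\tilde\psi_t(\mu)\ \ (\mu\in\mathcal D)$$

is within $O(R)$ of the sum of its conditional means.

On this event, (7) and the outer regret bound give $\sum_tg_{t,i}\le\gamma T+O(R)$ for every $i$. The case $i=m+1$ and the inner regret bound give $\sum_td_t(\mu)\le\gamma T+O(R)$ for every $\mu\in\mathcal D$. Replace the reports by their conditional means and use Condition 2. For large enough $C_0$, we obtain

$$\sum_tf_t\ge\sum_t\hat f_t-\Gamma,\qquad\sum_tb_t\le\sum_t\hat b_t+\Gamma\mathbf 1,\qquad D(\mu\mid\mathbf y)\le D(\mu\mid\hat{\mathbf y})+\Gamma\ \ \forall\mu\in\mathcal D.\tag{8}$$

**Using the reference algorithm.** Every realization of $\hat{\mathbf y}$ is a legal input. Hence $\sum_t\hat b_t\le B$ and $\sum_t\hat f_t\ge c\,\mathrm{OPT}(\hat{\mathbf y})-\beta$. By (8) and Lemma 13, $\mathrm{OPT}(\hat{\mathbf y})\ge\mathrm{OPT}(\mathbf y)-2\Gamma$. Therefore

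$$\sum_tf_t\ge c\,\mathrm{OPT}(\mathbf y)-\beta-3\Gamma,\qquad\sum_tb_t\le B+\Gamma\mathbf 1.$$

**Execution.** The execution coins are independent of the transcript. By Hoeffding's inequality, with probability at least $1-\zeta/2$, the executed reward and all executed consumptions are within $\Gamma$ of $1-\theta$ times their pre-selected totals. Resource $j$ then has load at most $(1-\theta)(B_j+\Gamma)+\Gamma$, which is at most $B_j$ because $\theta B_j\ge2\Gamma$. The reward satisfies (2). ∎

## C Proof of Theorem 6

**Envelopes.** Fix a round and a transcript, and put $h=\lceil\log_2(T+1)\rceil$. Define the level of a context by

$$\ell(y)=\lceil T\,y^*(\mu_t)\rceil\in\{0,\dots,2^h-1\}.$$

Let $Y_i$ be the closure of $\{0\}\cup\bigcup\{y\in\mathcal Y_t:\ell(y)\le i\}$. These sets are public. With the convention $Y_{-1}^*=0$, the functions $Y_i^*$ are nondecreasing in $i$ and take values in $[0,1]$.

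We will arrange that $\psi_y=Y_{\ell(y)}^*$. Condition 2 then holds because $y\subseteq Y_{\ell(y)}$. Union closure gives $Y_{\ell(y)}\in\mathcal Y_t$, and by construction

$$Y_{\ell(y)}^*(\mu_t)\le\ell(y)/T\le y^*(\mu_t)+1/T.$$

The left side of Condition 3 is thus at most $H_t(Y_{\ell(y)})+1/T$. So Condition 3 holds with $\gamma=1/T$.

**The mechanism.** Draw $k$ uniformly from $\{0,\dots,h\}$. Draw an independent uniform sign $\xi_J$ for every dyadic interval $J\subseteq\{0,\dots,2^h-1\}$. Let $J_0$ be the dyadic interval of length $2^k$ that contains $\ell(y)$, and let $r=\mathsf{RR}(\xi_{J_0})$, with $\mathsf{RR}$ as in Lemma 16. The triple $(k,\xi,r)$ is $\epsilon/2$-LDP, and the rest is post-processing.

For each dyadic interval $J$, the variable $(h+1)\,\mathbf 1\{|J|=2^k\}\,r\,\xi_J$ has mean $\mathbf 1\{\ell(y)\in J\}$. Each suffix $\{i,\dots,2^h-1\}$ is a disjoint union of dyadic intervals of distinct lengths. Let $Z_i$ be the sum of their variables. Then $\mathbb EZ_i=\mathbf 1\{\ell(y)\ge i\}$. At most one term is nonzero, so $|Z_i|\le5(h+1)/\epsilon$. Report

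$$\mathcal M_t(y)=\sum_{i=0}^{2^h-1}(Y_i^*-Y_{i-1}^*)\,Z_i.$$

Its mean is $Y_{\ell(y)}^*$. At each $\mu$ the coefficients are nonnegative and sum to at most $1$, so Condition 1 holds with $\sigma=5(h+1)/\epsilon$. Theorems 4 and 5 complete the proof. ∎

## D Proof of Theorem 8

Fix $\gamma\in(0,1]$. Let $\mathcal C$ be the set of convex functions $\Lambda\to[0,1]$ that are $1$-Lipschitz in $\ell_1$. A *scheme* $I$ consists of finitely many nodes in $\Lambda$ and, for each $\mu\in\mathcal D$, a distribution $\pi_\mu$ on the nodes with $\|\mathbb E_{q\sim\pi_\mu}q-\mu\|_1\le\gamma/3$. Define

$$(I\phi)(\mu)=\gamma/3+\mathbb E_{q\sim\pi_\mu}\phi(q).$$

By Jensen's inequality and the Lipschitz property, $I\phi\ge\phi$ on $\mathcal D$ for every $\phi\in\mathcal C$.

**Lemma 14.** For every distribution $\nu$ on $\mathcal D$, there is a finitely supported distribution on schemes with at most

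$$Q=\min\big\{(7\alpha/\gamma)^m,\ O_m\big((\alpha/\gamma)^{m/2}\big)\big\}$$

nodes such that $\mathbb E_I\langle\nu,I\phi-\phi\rangle\le\gamma$ for all $\phi\in\mathcal C$.

*Proof.* For the first bound, take a $\gamma/3$-net of $\Lambda$ in $\ell_1$ with at most $(1+6\alpha/\gamma)^m$ points. Let $\pi_\mu$ be the point mass at a nearest node. Then $I\phi-\phi\le2\gamma/3$.

For the second bound, first fix $\phi\in\mathcal C$. Apply Lemma 19 with accuracy $\gamma/(3\sqrt m)$ to the convex body

$$\{(\mu,s):\mu\in\Lambda,\ \phi(\mu)\le s\le2\}\subset\mathbb R^{m+1}.$$

We obtain $O_m((\alpha/\gamma)^{m/2})$ points $(q,s_q)$ with $s_q\ge\phi(q)$. Every point $(\mu,\phi(\mu))$ is within that accuracy of a convex combination of them. These combinations define a scheme with $I\phi-\phi\le2\gamma/3$ on $\mathcal D$.

This scheme depends on $\phi$, and we now remove the dependence. The set $\mathcal C$ is convex, and it is compact in the supremum norm by the Arzelà–Ascoli theorem. For each scheme, the error $\langle\nu,I\phi-\phi\rangle$ is continuous and affine in $\phi$. By compactness, there are finitely many schemes of the stated size such that every $\phi$ has error below $\gamma$ under at least one of them. The minimax theorem gives a single mixture of these schemes with expected error at most $\gamma$ for every $\phi$. ∎

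**The mechanism.** In round $t$, draw $I$ from the distribution of Lemma 14 for $\nu=\nu_t$, independently of $y$. Compute $Z=\mathsf{Cube}\big((y^*(q))_q\big)$ over the nodes of $I$, and report

$$\mathcal M_t(y)(\mu)=\gamma/3+\mathbb E_{q\sim\pi_\mu}Z_q.$$

This mechanism is $\epsilon/2$-LDP, and Condition 1 holds with $\sigma=O(\sqrt Q/\epsilon)$. Its mean is $\mathbb E_I\,Iy^*\ge y^*$, which is Condition 2. By Lemma 14, the left side of Condition 3 is at most $H_t(y)+\gamma$. Theorems 4 and 5 therefore apply, and the loss is

$$6\alpha\Gamma=6\alpha\gamma T+O\Big(\frac\alpha\epsilon\sqrt{QmT\log\frac{2mT}\zeta}\Big).$$

For Part 1, take $\gamma=(T\epsilon^2)^{-2/(m+4)}$ and use the second bound on $Q$. This choice satisfies $\gamma^{-m/4}\sqrt T/\epsilon=\gamma T$. For Part 2, take $\gamma=\eta/(12\alpha)$ and use $Q\le(84\alpha^2/\eta)^m$. ∎

## E Important Lemmas

### E.1 Lemma on Online Learning

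**Lemma 15 (Exponential weights [20]).** Let $g_1,\dots,g_T\in[-G,G]^K$ be arbitrary. Start with uniform $w_1$, and set $w_{t+1,i}\propto w_{t,i}e^{\eta g_{t,i}}$ with $\eta=G^{-1}\sqrt{2\ln K/T}$. Then

$$\max_i\sum_tg_{t,i}\le\sum_t\langle w_t,g_t\rangle+G\sqrt{2T\ln K}.$$

### E.2 Lemmas about Privacy

**Lemma 16 ([11]).** There is an unbiased $\epsilon/2$-LDP mechanism $\mathsf{RR}$ on $\{\pm1\}$ with $|\mathsf{RR}|\le5/\epsilon$. There is also an unbiased $\epsilon/2$-LDP mechanism $\mathsf{Cube}$ on $[-1,1]^d$ with $\|\mathsf{Cube}\|_\infty=O(\sqrt d/\epsilon)$.

*Proof.* $\mathsf{RR}$ flips its input with probability $1/(1+e^{\epsilon/2})$ and multiplies the result by $\coth(\epsilon/4)$.

For $\mathsf{Cube}$, pad $d$ to be odd and round the input without bias to $s\in\{\pm1\}^d$. Draw $\xi\in\{\pm1\}^d$ uniformly, and output $\xi\,\mathsf{RR}(\operatorname{sign}\langle\xi,s\rangle)/a_d$, where $a_d=\mathbb E|\sum_i\xi_i|/d$. By symmetry, $\mathbb E[\xi\operatorname{sign}\langle\xi,s\rangle]=a_ds$. By Khintchine's inequality, $a_d\ge1/\sqrt{2d}$. ∎

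**Lemma 17 ([23, 7]).** Given $N$ scores of sensitivity $1$, the exponential mechanism with parameter $\epsilon'$ is $\epsilon'$-differentially private. With probability at least $1-\zeta$, it selects a score within $(2/\epsilon')\ln(N/\zeta)$ of the maximum. Moreover, if each user's option is a function of its own context and a common $\epsilon$-differentially private output, then the allocation is $\epsilon$-JDP.

### E.3 Lemmas about Convex Sets

**Lemma 18 (Shapley–Folkman [22]).** For $y_1,\dots,y_T\subset\mathbb R^{m+1}$, every point of $\sum_t\operatorname{conv}(y_t)$ can be written as $\sum_tz_t$ with $z_t\in\operatorname{conv}(y_t)$, where $z_t\in y_t$ for all but at most $m+1$ indices.

**Lemma 19 (Bronshteyn–Ivanov [21]).** Let $K\subset\mathbb R^{m+1}$ be a convex body of diameter $R$, and let $0<\rho\le R$. There are $O_m((R/\rho)^{m/2})$ points of $K$ whose convex hull is within Euclidean Hausdorff distance $\rho$ of $K$.

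This result is often stated without requiring the vertices to lie in $K$. Moving each vertex to its nearest point of $K$ at most doubles the distance, so the two forms are equivalent.
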